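\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bT}{\mathbb T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\pot}[1]{\langle #1\rangle}

\begin{document}
\title[Second-order estimates]{Second-order estimates for weakly
nondegenerate difference Bellman equations on general stencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Second-order differences of solutions to monotone difference Bellman
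equations with variable $C^{1,1}$ coefficients are estimated, uniformly
in the mesh size, through first-order differences and boundary data.
The stencil is arbitrary, provided that it lies on the integer grid or
carries symmetric weights. We assume weak nondegeneracy of the limit
equation and a large discount (or an exponential weight in time).
For elliptic equations with linear operators in the whole space this
gives uniform semiconvexity and the sharp rate of convergence $h$.
Without nondegeneracy even semiconvexity can fail.
\end{abstract}

\maketitle

\section{Introduction}

This article is about mesh-independent bounds for the second-order
differences of solutions to finite-difference Bellman equations, whose
operators may degenerate and have coefficients depending on $x$.

The basic result in this direction is Theorem 2.12 of Krylov \cite{Kr07}.
It applies to schemes built from pure second differences along vectors
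$\ell_k$ with weights $a^\alpha_k$. Apart from smooth data and a large
discount, it has two hypotheses on the scheme. The first is that
$\sup_\alpha a^\alpha_k\geq\delta>0$ for {\em every\/} $k$. The second is
that the stencil has a special additive structure. On the square grid
all eight neighbours of a point are required, so that the five-point
scheme is not covered. In addition, the free term may not depend on the
solution, and only differences along the stencil, with the step of the
scheme, are estimated (see Remark 6.3 there). Theorem 2.14 of \cite{Kr07}
needs no additive structure, but its $a^\alpha_k$ are independent of $x$.

Later Krylov \cite{Kr13} obtained interior estimates for uniformly
elliptic equations. They need no large discount, but they again use the
additive structure and positivity of all weights (see Sections 1 and 3
of \cite{Kr14}). For {\em linear\/} equations, derivatives of all orders
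are estimated by Gy\"ongy and Krylov \cite{GK1}, \cite{GK2}. For discrete
semiconcavity in first-order equations see \cite{In} and the references
there.

We remove the additive structure altogether. We also replace the
condition on each weight with
\[
\sup_\alpha\sum_k a^\alpha_k(\ell_k\cdot\eta)^2\geq\delta|\eta|^2,
\qquad\eta\in\bR^d .
\]
This is the weak nondegeneracy familiar from the theory of differential
Bellman equations \cite{Kr77}. It concerns only the limit equation, and
any particular weight may vanish on an open set for all $\alpha$. On the
integer grid the weights need not be symmetric, and some nonconvex
dependence of the free term on the solution and its first differences is
allowed. The estimate holds in all directions and for arbitrarily small
increments. As in \cite{Kr07}, the discount has to be large, and the
right-hand side contains boundary data and first differences in space
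and time. This is Theorem \ref{thm main}. Its boundary layer is wider
than the one in \cite{Kr07} by a factor depending on the stencil.
Therefore we also prove, as Theorem \ref{thm thin}, that the additive
structure can be deleted from Krylov's theorem while keeping a boundary
layer of two steps.

One reason for wanting such estimates is the rate of convergence. For
Lipschitz data the sharp rate is $h^{1/2}$ \cite{Kr05}. For weakly
nondegenerate elliptic equations with constant coefficients Dong and
Krylov \cite{DK} proved the rate $h$. For variable coefficients the rate
$h^{2/3}$ was announced in \cite{Kr07} under the hypotheses of
Theorem 2.12 there, and it was proved in \cite{Kr14} for uniformly
elliptic equations in domains. In Theorem \ref{thm rate} we obtain the
rate $h$, which is best possible, for weakly nondegenerate elliptic
equations in $\bR^d$ with variable coefficients and large discount.

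From \cite{Kr07} we take the idea of applying to the equation only those
difference operators which respect the maximum principle, and the plan
of playing a one-sided estimate against the equation. We do not look at
the maximum point of one auxiliary function. Instead, we use the fact
that each such difference of the solution is a bounded supersolution of
the linearized equation, up to errors, and so satisfies an energy
estimate. This is a form of Bernstein's method (cf.\ \cite{GK1}), close in
spirit to the adjoint method of Evans \cite{Ev}. Nonsymmetric weights are
handled by a conformal decomposition (cf.\ \cite{Ro}). The idea of
estimating the derivative of the solution with respect to $h$ is due, for
linear equations, to Gy\"ongy and Krylov (see Section 2 of \cite{GK1}).

\section{Setting and main results}

Let $A$ be a nonempty set and let $\Lambda$ be a list of nonzero vectors
$\ell_k\in\bR^d$, $k=\pm1,\dots,\pm d_1$, with $\ell_{-k}=-\ell_k$.
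Denote by $\Lambda_\infty$ the additive group which they generate. Fix
\[
h_0,\tau\in(0,\infty),\quad T\in(0,\infty],\quad\delta\in(0,1],\quad
K_0,K_1,K_2\in[0,\infty),\quad m\in\bR,
\]
and let $h\in(0,h_0]$. Put $\bT=\{(n\tau)\wedge T:n=0,1,\dots\}$,
$t^+=(t+\tau)\wedge T$, and
\[
T_yu(x)=u(x+y),\quad \nabla_y=\frac{T_y-1}{|y|},\quad
\delta_k=\frac{T_{h\ell_k}-1}{h},
\]
\[
\Delta_k=-\delta_k\delta_{-k}=\frac{\delta_k+\delta_{-k}}h,\quad
\delta^T_\tau u(t,x)=\frac{u(t^+,x)-u(t,x)}{\tau}.
\]
A stencil index repeated within a product is summed. We study the equation
\begin{equation}\label{eq}
\sup_{\alpha\in A}H^\alpha[u]=0,
\end{equation}
\[
H^\alpha[u]=r^\alpha\delta^T_\tau u+(h^{-1}a^\alpha_k+b^\alpha_k)\delta_ku
-c^\alpha u+f^\alpha\big((\delta_ku)_k,u,t,x\big).
\]
Here $r^\alpha(t)$, $a^\alpha_k(t,x)$, $b^\alpha_k(t,x)$, $c^\alpha(t,x)$,
and $f^\alpha(p,\psi,t,x)$ are bounded functions of $\alpha\in A$,
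$t\in\bT$, $x\in\bR^d$, $p\in\bR^{2d_1}$, and $\psi\in\bR$.

Call $n\in\bZ^{2d_1}$ a {\em relation\/} if $n_k\ell_k=0$, and let $\cR$
be the real linear span of all relations.

\begin{assumption}\label{as1}
(i) We have $r^\alpha\geq0$, $a^\alpha_k\geq2h_0(b^\alpha_k)^-$, and
$(a^\alpha_k)_k\in\cR$.

(ii) As functions of $x$, $\sqrt{a^\alpha_k}$ and $b^\alpha_k$ are Lipschitz
with constant $K_0$, and $c^\alpha$ is Lipschitz with constant $K_1$.

(iii) For all values of the arguments
\begin{multline*}
|f^\alpha(p+q,\psi+\phi,t,x+y)-f^\alpha(p,\psi,t,x)|\\
\leq K_0\sqrt{a^\alpha_k(t,x)}\,|q_k|+K_0|\phi|+K_1|y|.
\end{multline*}
\end{assumption}

\begin{remark}
The inclusion $(a_k)_k\in\cR$ implies $a_k\ell_k=0$, which is the condition
for $h^{-1}a_k\delta_k$ to approximate $\frac12a_k(\ell_k\cdot D)^2$.
If $\Lambda\subset\bZ^d$, the two conditions are equivalent. For any
$\Lambda$ the inclusion holds if $a_k=a_{-k}$. In that case
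$h^{-1}a_k\delta_k=\frac12a_k\Delta_k$, and we have the schemes of
\cite{Kr07}.
\end{remark}

\begin{assumption}\label{as2}
(i) The generalized second derivatives in $x$ satisfy
\[
|D^2a^\alpha_k|\leq K_0+K_1\sqrt{a^\alpha_k},\qquad
|D^2b^\alpha_k|,\ |D^2c^\alpha|\leq K_1 .
\]

(ii) For each $(\alpha,p,\psi,t,x)$ there are $\beta\in\bR^{2d_1}$,
$\gamma\in\bR$, and $\zeta\in\bR^d$ such that, with the coefficients taken
at $(t,x)$,
\begin{equation}\label{beta}
|\beta_k|\leq K_0\sqrt{a^\alpha_k},\quad|\gamma|\leq K_0,\quad
|\zeta|\leq K_1,\quad a^\alpha_k\geq2h_0(b^\alpha_k+\beta_k)^-,
\end{equation}
and for all $q,\phi,y$
\begin{multline}\label{fsemi}
f^\alpha(p+q,\psi+\phi,t,x+y)\geq f^\alpha(p,\psi,t,x)
+\beta_kq_k+\gamma\phi+\zeta\cdot y\\
-K_0|q|\,|y|-K_1|y|^2-K_2(a^\alpha_kq_k^2+\phi^2).
\end{multline}
\end{assumption}

If $f^\alpha=f^\alpha(t,x)$ is Lipschitz and semiconvex in $x$, uniformly
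in $\alpha,t$, then (ii) holds with $\beta=0$ and $\gamma=K_2=0$. An example
which is not convex in $p$ is $a^\alpha_kg_k(p_k)+g(\psi)$, where
$g,g_k\in C^2_b(\bR)$ and the $g_k$ are increasing.

\begin{assumption}\label{as3}
(i) We have $a^\alpha_k\leq K_0$ and
$r^\alpha,|b^\alpha_k|,|c^\alpha|,|f^\alpha|\leq K_1$.

(ii) For all $t,x$ and $\eta\in\bR^d$ we have
$\sup_\alpha a^\alpha_k(\ell_k\cdot\eta)^2\geq\delta|\eta|^2$.
\end{assumption}

Fix a function $\xi:\bT\to(0,1]$ with $\xi(t^+)=e^{m\tau}\xi(t)$ for $t<T$,
and set
\[
c_m=\frac{1-e^{-m\tau}}\tau,\quad
\lambda=\inf_{\alpha,t,x}(c^\alpha+r^\alpha c_m),\quad
\|\phi\|_E=\sup_E\xi|\phi|,\quad\|\phi\|_\emptyset=0 .
\]
If $T<\infty$, one may take $\xi(0)=e^{-m^+(T+\tau)}$. If, moreover,
$\inf r^\alpha>0$ and $\tau$ is small, then $\lambda$ can be made large by
the choice of $m$.

Let $\Gamma$ be any additive subgroup of $\bR^d$ containing $h\Lambda$. The
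main cases are $h\Lambda_\infty$ and $\bR^d$. Let
$Q\subset(\bT\cap[0,T))\times\Gamma$ be any set, finite or not, and let $u$
be a bounded function on $\bT\times\Gamma$ which satisfies \eqref{eq} in
$Q$. For $\kappa\geq1$ put
\[
B_\kappa=\{y\in\Gamma:0<|y|\leq\kappa h\},\quad
\bar Q=Q\cup\{(T,x):(t,x)\in Q,\ t^+=T\},
\]
\[
Q^o=\{(t,x)\in Q:(t^+,x)\in\bar Q,\ (t,x+B_{2\kappa})\subset Q\},\quad
\partial Q=\bar Q\setminus Q^o .
\]
We abbreviate $\|\cdot\|_{\bar Q}$ to $\|\cdot\|$. Define
$[u]_1=\sup_{y\in B_{2\kappa}}|\nabla_yu|$. Let $[u]_2(t,x)$ be the infimum
of all $s\geq0$ for which there is a $p\in\bR^d$ such that
\begin{equation}\label{u2}
-s|y|^2\leq u(t,x+y)-u(t,x)-p\cdot y\leq sh|y|\qquad\forall y\in B_\kappa .
\end{equation}
Finally, set $U=1+\sup_{\bar Q}(|u|+[u]_1)$ and
\[
R=1+\|u\|+\|[u]_1\|+\|[u]_2\|_{\partial Q}+K_2U^2,
\]
where the last term is omitted if $K_2=0$.

\begin{theorem}\label{thm main}
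Let Assumptions \ref{as1}--\ref{as3} hold. There are constants
$\kappa=\kappa(\Lambda)$, $N=N(\Lambda,\delta,K_0)$, and
$N^*=N^*(\Lambda,\delta,K_0,K_1)$ such that, if $\lambda\geq N$, then
\[
\max_{i,j}\|\delta_i\delta_ju\|+\|[u]_2\|\leq
N^*\big(R+\|(\delta^T_\tau u)^-\|_Q\big).
\]
\end{theorem}

The proof is completed in Section \ref{sec main}.

For the next result let $Q^o_2$ be the set of $(t,x)\in Q$ such that
$(t^+,x)\in\bar Q$ and all points $(t,x+h\ell_i)$ and
$(t,x+h\ell_i+h\ell_j)$ are in $Q$. Put
$\partial_2Q=\bar Q\setminus Q^o_2$. Here the $\ell_k$ need not span $\bR^d$.

\begin{theorem}\label{thm thin}
Let Assumptions \ref{as1} (i), (ii) and \ref{as3} (i) hold, and let
$f^\alpha$ be independent of $p,\psi$. Suppose that for all indices
\[
|\ell_k|\leq K_0,\quad a^\alpha_k=a^\alpha_{-k},\quad
\sup_\alpha a^\alpha_k\geq\delta,\quad
|\delta_i\delta_ja^\alpha_k|\leq K_0+K_1\sqrt{a^\alpha_k},
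\]
\[
|\delta_i\delta_jb^\alpha_k|,\ |\delta_i\delta_jc^\alpha|,\
|\delta_i\delta_jf^\alpha|,\ |\delta_if^\alpha|\leq K_1 .
\]
There are $N=N(d_1,K_0)$ and $N^*=N^*(h_0,\delta,d_1,K_0,K_1)$ such that, if
$\lambda\geq N\delta^{-2}$, then $\max_{i,j}\|\delta_i\delta_ju\|\leq N^*R_2$,
where
\[
R_2=1+\|u\|+\max_i\|\delta_iu\|+\|(\delta^T_\tau u)^-\|_Q
+\max_{i,j}\|\delta_i\delta_ju\|_{\partial_2Q}.
\]
\end{theorem}

This is the estimate of Theorem 2.12 of \cite{Kr07}, without Assumption 2.9
of that paper. We prove it in Section \ref{sec thin}.

For elliptic equations in the whole space the estimates involve only the
data.

\begin{theorem}\label{thm rate}
Let Assumptions \ref{as1}--\ref{as3} hold. Suppose that the data are
independent of $t$, $r^\alpha=0$, and $f^\alpha$ is independent of $p,\psi$.
There are $N=N(\Lambda,\delta,K_0)$ and $N^*=N^*(\Lambda,\delta,K_0,K_1)$
such that, if $c^\alpha\geq N$, then \eqref{eq} has a unique bounded
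solution $u_h$ in $\bR^d$, and for $x,y\in\bR^d$ and $h,h'\in(0,h_0]$
\begin{equation}\label{c11}
-N^*|y|^2\leq u_h(x+y)-2u_h(x)+u_h(x-y)\leq N^*|y|(|y|+h),
\end{equation}
\begin{equation}\label{liph}
|u_h(x)-u_{h'}(x)|\leq N^*|h-h'| .
\end{equation}
In particular, $|u_h-u_0|\leq N^*h$, where $u_0$ is the bounded viscosity
solution of
\begin{equation}\label{pde}
\sup_\alpha\big[\tfrac12a^\alpha_k(\ell_k\cdot D)^2u_0
+b^\alpha_k\ell_k\cdot Du_0-c^\alpha u_0+f^\alpha\big]=0 .
\end{equation}
\end{theorem}

The proof is in Section \ref{sec rate}. In Section \ref{sec ex} we show that
the rate $h$ and the term $h|y|$ in \eqref{c11} are sharp, and that the
left inequality in \eqref{c11} can fail without Assumption \ref{as3} (ii).

\section{Some technical tools}\label{sec tools}

In Sections \ref{sec tools}--\ref{sec one}, $N$ stands for constants
depending only on $\Lambda,\kappa,K_0$, and $N^*$ for constants which may
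also depend on $K_1$. We always suppose that $\lambda\geq1+2K_0$.

We may assume that the supremum in \eqref{eq} is attained. Indeed, replace
the family $(r^\alpha,a^\alpha,b^\alpha,c^\alpha,f^\alpha)$ with its closure
under pointwise convergence, which is compact by Tychonoff's theorem. The
number $H^\alpha[u](t,x)$ is a continuous function on this closure, so the
equation does not change, and neither does $\lambda$. The assumptions are
preserved. For the bounds on $D^2$ this is because equi-Lipschitz functions
converging pointwise converge locally uniformly. For \eqref{fsemi} it is
because $(\beta,\gamma,\zeta)$ ranges in a compact set.

\begin{lemma}\label{lem rel}
There is a finite set $\cN$ of relations such that every $s\in\cR$ has a
representation
\begin{equation}\label{conf}
s=\sum_{n\in\cN}\theta_nn,\qquad\theta_n\geq0,\qquad
|s_k|=\sum_{n\in\cN}\theta_n|n_k|\quad\forall k.
\end{equation}
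Furthermore, there is a finite set $Y\subset\Lambda_\infty$ such that for all
$s\in\cR$ and all functions $\phi$
\[
|h^{-1}s_k\delta_k\phi|\leq
N(\Lambda)|s_k|\sum_{y\in Y}|h^{-1}\delta_k(T_{hy}-1)\phi| .
\]
\end{lemma}

\begin{proof}
The intersection of $\cR$ with a closed orthant is a rational polyhedral
cone. It is therefore generated by finitely many integer vectors, and these
are relations. Collecting them over all orthants gives $\cN$ and
\eqref{conf}.

For $n\in\cN$ form a list $k_1,\dots,k_p$ in which each $k$ occurs $n_k^+$
times. Put $y_0=0$ and $y_j=\ell_{k_1}+\dots+\ell_{k_j}$. Then
\[
h^{-1}(T_{hy_p}-1)=\sum_jT_{hy_{j-1}}\delta_{k_j}
=n^+_k\delta_k+\sum_j\delta_{k_j}(T_{hy_{j-1}}-1).
\]
The same construction for $n^-$ has the same left-hand side, because
$n^+_k\ell_k=n^-_k\ell_k$. Let $Y$ consist of all the partial sums which
occur. Subtracting the two identities proves the estimate for $s=n$, and
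\eqref{conf} extends it to $\cR$.
\end{proof}

We add the nonzero vectors of $\pm Y$ to $\Lambda$, with zero coefficients.
This does not affect the equation. We keep the old $\cR$ and $\cN$, extending
their elements by zeros. Thus, from now on,
\begin{equation}\label{rel}
|h^{-1}s_k\delta_k\phi|\leq N|s_k|\sum_j|\delta_k\delta_j\phi|,
\qquad s\in\cR .
\end{equation}

For each point of $Q^o$ choose an $\alpha$ such that $H^\alpha[u]=0$ there.
When we work at that point, this $\alpha$ is frozen and is dropped from the
notation. Take $\beta,\gamma,\zeta$ from Assumption \ref{as2} with
$p=(\delta_ku)_k$ and $\psi=u$. If $f$ is independent of $p,\psi$, take
$\beta=0$ and $\gamma=0$. On $Q^o$ define
\[
\cL\phi=r\delta^T_\tau\phi+(h^{-1}a_k+b_k+\beta_k)\delta_k\phi-(c-\gamma)\phi,
\qquad e(\phi)=\big(a_k(\delta_k\phi)^2\big)^{1/2}.
\]
Since $\xi\delta^T_\tau\phi=e^{-m\tau}\delta^T_\tau(\xi\phi)-c_m\xi\phi$, we
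have $\xi\cL\phi=\hat\cL(\xi\phi)$, where
\[
\hat\cL v(X)=\sum_{X'\in\bar Q}q(X,X')\big(v(X')-v(X)\big)-\hat c(X)v(X),
\qquad X\in Q^o .
\]
Here $\hat c=c-\gamma+rc_m\geq\lambda/2$. The rates $q$ are nonnegative and
have bounded sums, and the step $h\ell_k$ has rate at least $a_k/(2h^2)$.

If $\|g\|_{Q^o}<\infty$, the problem $\hat\cL v=-\xi g$ in $Q^o$, $v=0$ on
$\partial Q$, has a unique bounded solution $v=Gg$. Indeed, it is the fixed
point problem for the order preserving contraction
$v\mapsto(\sum qv+\xi g)/(\sum q+\hat c)$. Iterating shows that $Gg(X)$ is a
countable sum of values of $g$ with nonnegative coefficients. It also gives
the maximum principle: if $\|\phi\|<\infty$ and $\cL\phi\geq g_1-g_2$ in $Q^o$,
then
\begin{equation}\label{mp}
\xi\phi+Gg_1\leq\|\phi^+\|_{\partial Q}+Gg_2\quad\text{in }\bar Q .
\end{equation}
Introduce
\[
\pot g=\sup_{\bar Q}G|g| .
\]
This is a seminorm, it is monotone in $|g|$, and
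$\pot g\leq2\lambda^{-1}\|g\|_{Q^o}$.

\begin{lemma}\label{lem en}
Let $w$ be bounded on $\bar Q$, let $g\geq0$, $\|g\|_{Q^o}<\infty$, and let
$\cL w\leq g$ in $Q^o$. Then
\begin{equation}\label{en}
\|w^-\|\leq\|w^-\|_{\partial Q}+\pot g,\qquad
\pot{e(w)}\leq4\lambda^{-1/2}(\|w\|+\pot g).
\end{equation}
If also $c\geq-K_1$ and $|w|\leq M'$ on $\bar Q$, then
\begin{equation}\label{en2}
\pot{e(w)^2}\leq N^*M'(M'+\pot g).
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is \eqref{mp} for $-w$. Put $M=\|w\|$ and $v=\xi w$. Then
\begin{align*}
\hat\cL(v^2-2Mv)&=2(v-M)\hat\cL v+\hat cv^2+\sum q\,\big(v(X')-v(X)\big)^2\\
&\geq-4M\xi g+\tfrac12\xi^2e(w)^2 .
\end{align*}
Since $-M^2\leq v^2-2Mv\leq3M^2$, \eqref{mp} yields
$\pot{\xi e(w)^2}\leq8M(M+\pot g)$. For any $\varepsilon>0$ we have
$e\leq\varepsilon\xi e^2+(4\varepsilon\xi)^{-1}$, so that
\[
\pot{e(w)}\leq8\varepsilon(M+\pot g)^2+(2\varepsilon\lambda)^{-1}.
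\]
Minimizing in $\varepsilon$ finishes the proof of \eqref{en}. The same
computation without the weight gives
\[
\cL(w^2-2M'w)\geq\tfrac12e(w)^2-4M'g-(K_0+K_1)(M')^2 .
\]
Now \eqref{en2} follows from \eqref{mp}, because $\xi\leq1$ and $\lambda\geq1$.
\end{proof}

\section{First-order differences}

We need energy bounds for the first differences. The same argument gives
\eqref{lip} below, which for symmetric weights is essentially Theorem 2.5 of
\cite{Kr07}.

\begin{lemma}\label{lem first}
Let Assumption \ref{as1} hold. Let $Z=-Z$ be a finite set with
$h\Lambda\subset Z\subset B_{2\kappa}$, and put $W=\max_{z\in Z}\|\nabla_zu\|$.
If $\lambda\geq N$, then for $z\in Z$ there are $g_z\geq0$ such that
$\cL\nabla_zu\leq g_z$ in $Q^o$ and
\begin{equation}\label{first}
\pot{g_z}+\pot{e(\nabla_zu)}\leq N\lambda^{-1/2}W+N^*(1+\|u\|).
\end{equation}
Furthermore,
\begin{equation}\label{lip}
W\leq2\max_{z\in Z}\|\nabla_zu\|_{\partial Q}+N^*(1+\|u\|).
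\end{equation}
The constants are independent of $Z$.
\end{lemma}

\begin{proof}
For $(t,x)\in Q^o$ we have $(t,x+z)\in Q$, and hence $\nabla_zH[u]\leq0$ at
$(t,x)$. The vector $s=\nabla_za$ belongs to $\cR$, and
$|s_k|\leq N(\sqrt{a_k}+h)$. Writing $\bar f=f((\delta_ku)_k,u,t,x)$, we have
\begin{align*}
\nabla_zH[u]={}&\cL\nabla_zu+h^{-1}s_k\delta_ku+h^{-1}|z|s_k\delta_k\nabla_zu
+(\nabla_zb_k)T_z\delta_ku\\
&-(\nabla_zc)T_zu+\nabla_z\bar f-\beta_k\delta_k\nabla_zu-\gamma\nabla_zu .
\end{align*}
Apply \eqref{rel} to the second term on the right. Use
$h|\delta_kw|\leq|w|+|T_{h\ell_k}w|$ in the second and third terms, and
Assumption \ref{as1} and \eqref{beta} in the others. This gives
$\cL\nabla_zu\leq g_z$ with
\[
g_z=N\Big(e(\nabla_zu)+\sum_je(\delta_ju)\Big)
+\xi^{-1}\big(NW+N^*(1+\|u\|)\big).
\]
Let $J=\max_Z\pot{g_z}$ and $E=\max_Z\pot{e(\nabla_zu)}$, both of which are
finite. Since $\delta_j=|\ell_j|\nabla_{h\ell_j}$, Lemma \ref{lem en} and the
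definition of $g_z$ show that
\[
E\leq4\lambda^{-1/2}(W+J),\qquad
J\leq NE+N\lambda^{-1}W+N^*(1+\|u\|).
\]
For large $\lambda$ this implies \eqref{first}.

In $Q^o$ we have $\nabla_zu=-T_z\nabla_{-z}u$, so the positive part of
$\nabla_zu$ at $(t,x)$ is the negative part of $\nabla_{-z}u$ at a point of
$Q$. Hence \eqref{en} gives $W\leq\max_Z\|\nabla_zu\|_{\partial Q}+J$, and
\eqref{lip} follows for large $\lambda$.
\end{proof}

\section{A one-sided estimate of the second-order differences}\label{sec one}

In this section Assumptions \ref{as1} and \ref{as2} hold, $c^\alpha\geq-K_1$,
$\Lambda$ spans $\bR^d$, $R<\infty$, and $\kappa\geq2\ell^*$, where
$\ell^*=\max_k|\ell_k|$. No nondegeneracy is used.

Consider finite sums
\begin{equation}\label{ops}
\sum_j\mu_j(T_{y_j}-1),\qquad y_j\in B_\kappa,\quad\mu_j\in\bR,\quad
\sum_j\mu_jy_j=0 .
\end{equation}
Let $\cP$ consist of those with $\mu_j\geq0$ and $\sum\mu_j|y_j|^2\leq1$.
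Let $\cD$ consist of those with $\kappa h\sum|\mu_j|\,|y_j|\leq1$, and let
$\cD^+$ be the part of $\cD$ with $\mu_j\geq0$. Clearly $\cD^+\subset\cP$.
Every $O\in\cD$ equals $O_1-2O_2$ with $O_1,O_2\in\cD^+$, as one sees by taking
\[
O_2=\tfrac12\sum_j\mu_j^-(T_{y_j}+T_{-y_j}-2).
\]
By \eqref{u2}, for $P\in\cP$ and $O\in\cD$,
\begin{equation}\label{triv}
Pu\geq-[u]_2,\qquad|Ou|\leq[u]_2,\qquad|Ou|\leq h^{-1}[u]_1 .
\end{equation}
Note that $\delta_i\delta_j\in N\cD$. Also, for $y\in B_\kappa$ we can write
$y/|y|=\theta_i\ell_i$ with $|\theta_i|\leq N$, and then
\begin{equation}\label{split}
\nabla_y=\theta_i\delta_i+hO_y,\qquad O_y\in N\cD .
\end{equation}
The constant here does not deteriorate as $|y|/h\to0$. This is what allows us
to treat increments smaller than $h$. Set
\[
S=\sup_{P\in\cP}\|(Pu)^-\|,\qquad M=\sup_{O\in\cD}\|Ou\|,\qquad
\cE=\sup_{O\in\cD}\pot{e(Ou)} .
\]
By the last inequality in \eqref{triv}, $M$ and $\cE$ are finite.

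\begin{theorem}\label{thm one}
If $\lambda\geq N$, then $S+\cE\leq N\lambda^{-1/2}M+N^*R$.
\end{theorem}

\begin{proof}
{\em Step 1.\/} We claim that in $Q^o$, for all $y\in B_\kappa$,
\begin{equation}\label{key}
\cL(T_y-1)u+V\cdot y\leq|y|^2F_y,
\end{equation}
where $V=(\delta_ku)(h^{-1}Da_k+Db_k)-uDc+\zeta$ is independent of $y$, and
\begin{align*}
F_y={}&N\Big[e(O_yu)+\sum_{i,j}e(\delta_i\delta_ju)+\xi^{-1}M\Big]\\
&+N^*\Big[\sum_je(T_y\delta_ju)+\xi^{-1}R\Big]+K_2e(\nabla_yu)^2 .
\end{align*}

Write $\tilde a_k=(T_y-1)a_k$, and similarly $\tilde b_k$ and $\tilde c$. We
have $(T_y-1)H[u]\leq0$. By \eqref{fsemi} with $q_k=|y|\delta_k\nabla_yu$ and
$\phi=|y|\nabla_yu$, this implies
\begin{multline}\label{incr}
\cL(T_y-1)u+(h^{-1}\tilde a_k+\tilde b_k)T_y\delta_ku-\tilde cT_yu
+\zeta\cdot y\\
\leq|y|^2\Big[K_0\sum_k|\delta_k\nabla_yu|+K_1+K_2e(\nabla_yu)^2+K_2U^2\Big].
\end{multline}
By \eqref{split},
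\begin{equation}\label{mixed}
|\delta_k\nabla_yu|=|\theta_i\delta_k\delta_iu+(T_{h\ell_k}-1)O_yu|
\leq N\xi^{-1}M .
\end{equation}
Thus the right-hand side of \eqref{incr} has the required form. Also, by
\eqref{mixed} and Taylor's formula,
\begin{align*}
|\tilde b_kT_y\delta_ku-(y\cdot Db_k)\delta_ku|
&\leq|y|^2\xi^{-1}(NM+N^*R),\\
|\tilde cT_yu-(y\cdot Dc)u|&\leq N^*|y|^2\xi^{-1}R .
\end{align*}

It remains to treat the term with $\tilde a$. Write
$\tilde a=|y|\sigma+|y|^2s$, where $\sigma_k=y\cdot Da_k/|y|$. Both $\sigma$
and $s$ lie in the subspace $\cR$, and
\[
|\sigma_k|\leq2K_0\sqrt{a_k},\qquad|s_k|\leq K_0+K_1\sqrt{a_k}+K_0K_1|y| .
\]
We have
\[
h^{-1}\tilde a_kT_y\delta_ku=h^{-1}(y\cdot Da_k)\delta_ku
+|y|^2\big[h^{-1}\sigma_k\delta_k\nabla_yu+h^{-1}s_k\delta_kT_yu\big].
\]
By \eqref{split} and \eqref{rel},
\[
|h^{-1}\sigma_k\delta_k\nabla_yu|\leq|\sigma_k\delta_kO_yu|
+N|\sigma_k|\sum_{i,j}|\delta_k\delta_i\delta_ju|
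\leq Ne(O_yu)+N\sum_{i,j}e(\delta_i\delta_ju).
\]
Next, $(t,x+y)\in Q$ and $|y|\,|\delta_k\delta_ju|\leq N[u]_1$. So \eqref{rel}
also gives
\[
|h^{-1}s_k\delta_kT_yu|\leq N|s_k|\sum_j|\delta_k\delta_jT_yu|
\leq N\xi^{-1}M+N^*\sum_je(T_y\delta_ju)+N^*\xi^{-1}R .
\]
This proves \eqref{key}.

{\em Step 2.\/} Let $J=\sup_{y\in B_\kappa}\pot{F_y}$. For $z=y+h\ell_j$ we
have $z\in B_{2\kappa}\cup\{0\}$ and
$T_y\delta_j=h^{-1}(|z|\nabla_z-|y|\nabla_y)$, the first term being absent if
$z=0$. Hence $\pot{e(T_y\delta_ju)}\leq N^*R$ by \eqref{first}. By \eqref{en2}
and \eqref{first} we also have
$K_2\pot{e(\nabla_yu)^2}\leq N^*K_2U^2\leq N^*R$. Therefore
\begin{equation}\label{J}
J\leq N\cE+N\lambda^{-1}M+N^*R .
\end{equation}

Take $P\in\cP$, written as in \eqref{ops}. Multiply \eqref{key} with $y=y_j$ by
$\mu_j$ and sum over $j$. The term with $V$ cancels, and we get
\[
\cL Pu\leq g:=\sum_j\mu_j|y_j|^2F_{y_j},\qquad\pot g\leq J .
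\]
The first inequality in \eqref{en} and \eqref{triv} give $S\leq R+J$. The
second one, applied to $P\in\cD^+$, and the decomposition $O=O_1-2O_2$ give
\[
\cE\leq12\lambda^{-1/2}(M+J).
\]
Combining this with \eqref{J} for large $\lambda$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm main}}\label{sec main}

Here the constants may also depend on $\delta$. By Assumption \ref{as3} (ii),
$\Lambda$ spans $\bR^d$. For a nonempty set $I$ of indices put
$\nu(I)=\min_{|\eta|=1}\max_{k\in I}\ell_k\cdot\eta$. Let $\nu$ be the least
positive one among these finitely many numbers, and set
\[
\kappa_0=1+d_1\ell^*,\qquad n=\lceil(\kappa_0+1)/\nu\rceil,\qquad
\kappa=\kappa_0+n\ell^* .
\]
Then $\kappa\geq1\vee2\ell^*$, and $\kappa$ depends only on $\Lambda$.

\begin{lemma}\label{lem up}
Fix $t\in\bT$, $x\in\Gamma$, $s\geq0$, and a function $v$ on $\Gamma$. Suppose
that for all $z\in\Gamma$ with $|z-x|\leq2\kappa h$
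\[
Pv(z)\geq-s\quad\forall P\in\cP,\qquad
h^{-1}a^\alpha_k(t,z)\delta_kv(z)\leq s\quad\forall\alpha\in A .
\]
Then $[v]_2(x)\leq Ns$.
\end{lemma}

\begin{proof}
{\em Step 1.\/} For each such $z$ there is a $p(z)\in\bR^d$ with
\begin{equation}\label{supp}
v(z+y)\geq v(z)+p(z)\cdot y-s|y|^2\qquad\forall y\in B_\kappa .
\end{equation}
Indeed, for $\eta\in\bR^d$ let $\Phi(\eta)$ be the infimum of
$\sum\mu_j(v(z+y_j)-v(z)+s|y_j|^2)$ over finite sums with $\mu_j\geq0$,
$y_j\in B_\kappa$, and $\sum\mu_jy_j=\eta$. Since $h\Lambda\subset B_\kappa$, we
have $\Phi<\infty$. The first hypothesis gives $\Phi(0)=0$. Hence $\Phi$ is
finite and sublinear, and any linear minorant of it gives $p(z)$.

{\em Step 2.\/} Put $\delta'=\delta/(4d_1(\ell^*)^2)$. Let $I(z)$ be the set of
$k$ such that $a^\alpha_k(t,z)\geq\delta'$ for some $\alpha$. For a unit $\eta$
choose $\alpha$ with $a^\alpha_k(\ell_k\cdot\eta)^2\geq\delta/2$. Since
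$a^\alpha_k\ell_k=0$,
\[
a^\alpha_k(\ell_k\cdot\eta)^+=\tfrac12a^\alpha_k|\ell_k\cdot\eta|
\geq\delta/(4\ell^*).
\]
At most $d_1$ terms on the left are nonzero, so $\ell_k\cdot\eta>0$ for some
$k\in I(z)$. Thus $\nu(I(z))>0$, and hence $\nu(I(z))\geq\nu$.

{\em Step 3.\/} Let $z,z'\in\Gamma$ be within $(\kappa+\kappa_0)h$ of $x$, let
$|z-z'|\leq\kappa_0h$, and put $q=p(z')-p(z)$. We claim that $|q|\leq Nsh$.

By Step 2 there is a path $z_0=z$, $z_{j+1}=z_j+h\ell_{k_j}$, $j<n$, such that
$k_j\in I(z_j)$ and $\ell_{k_j}\cdot q\geq\nu|q|$. It stays within $2\kappa h$
of $x$. By \eqref{supp}, the function
\[
\phi(w)=v(w)-v(z)-p(z)\cdot(w-z)+s\kappa^2h^2
\]
is nonnegative for $|w-z|\leq\kappa h$, in particular at $z'$ and at all points
$z_j+h\ell_k$, $j<n$. The second hypothesis and the equality
$a^\alpha_k\ell_k=0$ give, for every $\alpha$,
\[
\sum_ka^\alpha_k(t,z_j)\big(\phi(z_j+h\ell_k)-\phi(z_j)\big)\leq sh^2 .
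\]
Hence $\delta'\phi(z_{j+1})\leq sh^2+2d_1K_0\phi(z_j)$, and by induction
$\phi(z_n)\leq Nsh^2$. On the other hand, $|z_n-z'|\leq\kappa h$, and
\eqref{supp} at $z'$ yields
\[
\phi(z_n)\geq\phi(z')+q\cdot(z_n-z')-s\kappa^2h^2
\geq(n\nu-\kappa_0)h|q|-s\kappa^2h^2 .
\]
Since $n\nu-\kappa_0\geq1$, the claim follows.

{\em Step 4.\/} Let $y\in B_\kappa$. Divide the segment from $x$ to $x+y$ into
at most $\kappa+1$ pieces of length at most $h$. Move each interior division
point to a point of $h\Lambda_\infty$ at distance at most $d_1\ell^*h/2$. Step 3
applies to consecutive points of this chain, so $|p(x+y)-p(x)|\leq Nsh$. By
\eqref{supp} at $x+y$,
\[
v(x+y)-v(x)-p(x)\cdot y\leq(p(x+y)-p(x))\cdot y+s|y|^2\leq Nsh|y| .
\]
Together with \eqref{supp} at $x$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
We may assume that $R'=R+\|(\delta^T_\tau u)^-\|_Q$ is finite. By \eqref{eq}
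and Assumption \ref{as3} (i),
\begin{equation}\label{upper}
h^{-1}a^\alpha_k\delta_ku\leq N^*\xi^{-1}R'\quad\text{in $Q$, for all }\alpha .
\end{equation}
For $(t,x)\in Q^o$ apply Lemma \ref{lem up} to $u(t,\cdot)$ with
$s=\xi^{-1}(t)(S+N^*R')$. On $\partial Q$ use the definition of $R$. With
\eqref{triv} and Theorem \ref{thm one} we obtain
\[
M\leq\|[u]_2\|\leq NS+N^*R'\leq N\lambda^{-1/2}M+N^*R' .
\]
Since $M<\infty$, for large $\lambda$ we get $M\leq N^*R'$, and then
\begin{equation}\label{all}
M+\|[u]_2\|+\cE\leq N^*R' .
\end{equation}
It remains to recall that $\delta_i\delta_j\in N\cD$.
\end{proof}

\section{Proof of Theorem \ref{thm thin}}\label{sec thin}

Here $N$ and $N^*$ are as in the statement. For $x_0\in\Gamma$, compose $u$ and
the data with the map $z\mapsto x_0+z_1\ell_1+\dots+z_{d_1}\ell_{d_1}$, and
replace $Q$ with its preimage. This reduces the theorem to the case in which
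$\ell_1,\dots,\ell_{d_1}$ is the standard basis and $\Gamma=h\bZ^{d_1}$.

We do not enlarge $\Lambda$ this time. Only symmetric vectors $s$ occur, and
for them \eqref{rel} follows from
$h^{-1}s_k\delta_k=-\frac12s_k\delta_k\delta_{-k}$. Define $\cL$ and
$\pot\cdot$ with $Q^o_2,\partial_2Q$ in place of $Q^o,\partial Q$. Let $Z$ be
the set of nonzero vectors of the form $h\ell_i$ or $h(\ell_i+\ell_j)$. The
proofs of Lemmas \ref{lem en} and \ref{lem first} remain valid, since they use
only the shifts in $Z$. Write $u_{ij}=\delta_i\delta_ju$ and $T_i=T_{h\ell_i}$.
We have
\[
h^{-1}(T_iT_j-1)u=\delta_iu+T_i\delta_ju=\delta_iu+\delta_ju+hu_{ij}.
\]
Using the middle expression in $Q^o_2$ and the last one on $\partial_2Q$, we
find that $W\leq N^*R_2$. Hence, by \eqref{first},
\begin{equation}\label{thin1}
\pot{e(\nabla_zu)}\leq N^*R_2,\qquad z\in Z .
\end{equation}

In this section let $M=\max\|u_{ij}\|$ and $\cE=\max\pot{e(u_{ij})}$. Apply the
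product rule
\[
\delta_i\delta_j(\phi\psi)=\phi\,\delta_i\delta_j\psi
+(\delta_i\phi)T_i\delta_j\psi+(\delta_j\phi)T_j\delta_i\psi
+(\delta_i\delta_j\phi)T_iT_j\psi
\]
(no summation) to $\frac12a_k\Delta_ku$, $b_k\delta_ku$, and $cu$. For the first
of these use $|\delta_ia_k|\leq N(\sqrt{a_k}+h)$, $a_k=a_{-k}$, and the identities
\begin{align*}
T_i\delta_j\Delta_ku&=-\delta_ku_{-k,j}+(\delta_k+\delta_{-k})u_{ij},\\
T_iT_j\Delta_ku&=-\delta_k\delta_{-k}u
+(\delta_k+\delta_{-k})h^{-1}(T_iT_j-1)u
\end{align*}
(no summation). The second identity is needed only for the part $K_1\sqrt{a_k}$
of the bound on $\delta_i\delta_ja_k$. We obtain
$|\delta_i\delta_jH[u]-\cL u_{ij}|\leq F$ in $Q^o_2$, where
\[
F=N\sum_{p,q}e(u_{pq})+N^*\sum_{z\in Z}e(\nabla_zu)+\xi^{-1}(NM+N^*R_2).
\]
By \eqref{thin1}, $\pot F\leq N\cE+N\lambda^{-1}M+N^*R_2$.

Introduce
\[
P_{ij}=\delta_i\delta_j+\Delta_i+\Delta_j=h^{-2}(T_iT_j+T_{-i}+T_{-j}-3).
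\]
In $Q^o_2$ we have $P_{ij}H[u]\leq0$, and hence $\cL P_{ij}u\leq3F$. Moreover,
$\Delta_i=P_{i,-i}$ and $\delta_i\delta_j=P_{ij}-P_{i,-i}-P_{j,-j}$. So Lemma
\ref{lem en} gives $\cE\leq N\lambda^{-1/2}(M+\pot F)$ and then, for
$\lambda\geq N$,
\[
S:=\max_{i,j}\|(P_{ij}u)^-\|\leq N\lambda^{-1/2}M+N^*R_2 .
\]

As in \eqref{upper}, $a^\alpha_k\Delta_ku\leq N^*\xi^{-1}R_2$ in $Q$. Since
$\Delta_ku\geq-\xi^{-1}S$ and $\delta\leq\sup_\alpha a^\alpha_k\leq K_0$ for each
$k$, it follows that
\[
\|\Delta_ku\|_Q\leq N\delta^{-1}S+N^*R_2 .
\]
The same bound holds for $\|u_{ij}^-\|_Q$, by the definition of $P_{ij}$.
Finally, $u_{ij}=-T_iu_{-i,j}$ (no summation), which bounds $u_{ij}^+$ in
$Q^o_2$. Thus
\[
M\leq N\delta^{-1}\lambda^{-1/2}M+N^*R_2 .
\]
As $u$ is bounded, $M<\infty$, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm rate}}\label{sec rate}

The constants are as in Section \ref{sec main}. Take $T=\infty$, $m=0$,
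$\xi=1$, $\Gamma=\bR^d$, and $Q=\bT\times\bR^d$. Then $\partial Q=\emptyset$ and
$\lambda=\inf c^\alpha$. We may take $K_2=0$ and drop $t$ from the notation. We
write $H^\alpha_h$ to show the dependence on $h$.

{\em Step 1.\/} For a large constant $C$, depending on $h$, the map
$v\mapsto v+C^{-1}\sup_\alpha H^\alpha_h[v]$ is a contraction of the space of
bounded functions, with constant $1-\lambda/C$. Hence $u_h$ exists and is
unique, and for bounded $v$
\begin{equation}\label{stab}
\sup|v-u_h|\leq\lambda^{-1}\sup\big|\sup_\alpha H^\alpha_h[v]\big| .
\end{equation}
In particular $|u_h|\leq K_1$. By \eqref{lip} we have $[u_h]_1\leq N^*$, and then
\eqref{all} gives
\begin{equation}\label{all2}
\sup\,[u_h]_2+\cE\leq N^* .
\end{equation}
This proves \eqref{c11} for $|y|\leq h$. For $|y|>h$ write $y=nz$ with an integer
$n$ and $h/2\leq|z|\leq h$, and use
\[
T_y-2+T_{-y}=\sum_{|j|<n}(n-|j|)T_{jz}(T_z-2+T_{-z}),
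\]
in which the coefficients sum to $n^2$.

{\em Step 2.\/} The functions $u_h$ are uniformly Lipschitz in $x$. By
\eqref{stab} with $v=u_{h'}$, the function $(x,h)\mapsto u_h(x)$ is therefore
Lipschitz on $\bR^d\times[h_1,h_0]$ for each $h_1>0$, with a constant depending
on $h_1$. By the theorems of Rademacher and Fubini, almost every $(x_0,h)$ has
the property that this function is differentiable at all points of
$\Omega\times\{h\}$, where $\Omega=x_0+h\Lambda_\infty$. Fix such a pair with
$h<h_0$, and write $u=u_h$ and $\dot u=\partial u_h/\partial h$. The function
$\dot u$ is bounded on $\Omega$. To prove \eqref{liph} it suffices to show that
$|\dot u|\leq N^*$ on $\Omega$.

Put $D_k=\ell_k\cdot D$ and $X_k=T_{h\ell_k}-1$. For $x\in\Omega$ and the
$\alpha$ chosen at $x$, the function $h'\mapsto H^\alpha_{h'}[u_{h'}](x)$ is
nonpositive and vanishes at $h'=h$. So its derivative there is zero. Since
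$a_kD_ku=0$, this means that
\begin{equation}\label{dot}
\cL\dot u+h^{-3}a_kX_k(hD_k-2)u+h^{-2}b_k(hT_{h\ell_k}D_ku-X_ku)=0 .
\end{equation}
At a point of differentiability the vector $p$ in \eqref{u2} equals $Du$.
Applying \eqref{u2} at $x+h\ell_k$ with $y=-h\ell_k$, we see from \eqref{all2}
that the last term in \eqref{dot} is bounded by $N^*$.

{\em Step 3.\/} The middle term in \eqref{dot} is of third order, and we
estimate it through $\cE$. Write $a=\sum\theta_nn$ as in \eqref{conf}. Only
relations $n$ with nonnegative entries occur. For such an $n$ take
$k_1,\dots,k_p$ and $y_0,\dots,y_p$ from the proof of Lemma \ref{lem rel}. Now
$y_p=0$, so that $\sum_jX_{k_j}T_{hy_{j-1}}=0$. Also, by antisymmetry,
\[
\sum_jX_{k_j}\Big(\sum_{i>j}X_{k_i}-\sum_{i<j}X_{k_i}\Big)=0 .
\]
It follows that $h^{-3}n_kX_k(hD_k-2)u=\sum_j\delta_{k_j}O_{nj}u$, where
\[
h^2O_{nj}=hD_{k_j}+2(T_{hy_{j-1}}-1)+\sum_{i>j}X_{k_i}-\sum_{i<j}X_{k_i}.
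\]
The operator $O_{nj}$ annihilates linear functions, because
$\ell_{k_j}+2y_{j-1}-y_j-y_{j-1}=0$. Therefore, if we replace $D_{k_j}$ with
$\varepsilon^{-1}(T_{\varepsilon\ell_{k_j}}-1)$, $0<\varepsilon\leq h$, we obtain
operators $O^\varepsilon_{nj}\in N\cD$. Moreover,
$O^\varepsilon_{nj}u\to O_{nj}u$ pointwise on $\Omega$ as
$\varepsilon\downarrow0$.

The operators $\cL$ and $G$ act on each coset of $h\Lambda_\infty$ separately.
So Fatou's lemma gives $Ge(O_{nj}u)\leq N\cE$ on $\Omega$. Since
$\theta_n\leq a_{k_j}\leq(K_0a_{k_j})^{1/2}$, equation \eqref{dot} yields
\[
|\cL\dot u|\leq N^*+N\sum_{n,j}e(O_{nj}u)\quad\text{on }\Omega .
\]
By \eqref{mp} on $\Omega$ and \eqref{all2}, $|\dot u|\leq N^*$. This proves
\eqref{liph}.

Thus $u_h$ converges uniformly, with error at most $N^*h$, to a bounded
Lipschitz function $u_0$. The scheme is monotone and is consistent with
\eqref{pde}, and a uniform limit of solutions of such a scheme is a viscosity
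solution \cite{BS}. The bounded viscosity solution is unique, since
$c^\alpha\geq\lambda>0$ and $\sqrt{a^\alpha_k},b^\alpha_k,c^\alpha,f^\alpha$ are
uniformly bounded and Lipschitz (see \cite{CIL}). \qed

\section{Comments on the sharpness of the results}\label{sec ex}

For differential Bellman equations semiconvexity requires no nondegeneracy
\cite{Kr77}. The first example shows that difference equations behave
differently, however large the discount is.

\begin{example}\label{ex1}
Let $d=2$, $\ell_{\pm1}=\pm e_1$, $\ell_{\pm2}=\pm e_2$, $\lambda>0$, and consider
\[
\sup_{\alpha=\pm1}\big[(\sin x_2)^2\Delta_1u-\lambda u+\alpha\sin x_1\big]=0 .
\]
Assumptions \ref{as1}, \ref{as2}, and \ref{as3} (i) hold. For
$s=h^{-1}\sin x_2\ne0$ the bounded solution is
\begin{equation}\label{explicit}
u_h(x)=(\lambda^2+4\lambda s^2)^{-1/2}\sum_{i\in\bZ}\theta^{|i|}|\sin(x_1+ih)|,
\end{equation}
where $\theta\in(0,1)$ is defined by $s^2(1-\theta)^2=\lambda\theta$. Observe that
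$\sum|i|\theta^{|i|}=2s^2/\lambda$. By dominated convergence, for each integer
$j\geq1$,
\[
\lim_{h\downarrow0}h^{-1}u_h(0,jh)=2\lambda^{-3/2}\varphi(j),\qquad
\varphi(s)=s^2(\lambda+4s^2)^{-1/2}.
\]
Here $\varphi''(s)=2\lambda(\lambda-2s^2)(\lambda+4s^2)^{-5/2}$. Therefore, for
any fixed $j\geq1+\sqrt{\lambda/2}$,
\[
\lim_{h\downarrow0}h\,\Delta_2u_h(0,jh)<0 .
\]
So the negative part of a pure second difference along the grid is of order
$h^{-1}$. In contrast, the solution of the differential equation is
\[
\mathrm E\int_0^\infty e^{-\lambda t}\big|\sin(x_1+\sqrt2\,w_t\sin x_2)\big|\,dt,
\]
where $w_t$ is a Wiener process, and this function is semiconvex.
\end{example}

\begin{example}
Formula \eqref{explicit} with $s=1/h$ gives the solution of the uniformly
nondegenerate equation $\Delta_1u-\lambda u+|\sin x|=0$ on $\bR$. Its derivative
has a jump at the origin of size at least
$2h(\lambda^2h^2+4\lambda)^{-1/2}$. Thus the term $h|y|$ in \eqref{u2} and
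\eqref{c11} has the right order.
\end{example}

\begin{example}
On $\bR$ the bounded solution of $\Delta_1u+\delta_1u-\lambda u+\cos x=0$ is the
real part of $e^{ix}/(\lambda-\sigma_h)$, where
\[
\sigma_h=2h^{-2}(\cos h-1)+h^{-1}(e^{ih}-1)=-1+i-h/2+O(h^2).
\]
Hence $\sup|u_h-u_0|$ is of exact order $h$, and the rate in Theorem
\ref{thm rate} cannot be improved for this class of schemes.
\end{example}

\begin{thebibliography}{99}

\bibitem{BS} G. Barles and P.E. Souganidis, {\em Convergence of approximation
schemes for fully nonlinear second order equations}, Asymptotic Anal. 4 (1991),
271--283.

\bibitem{CIL} M.G. Crandall, H. Ishii, and P.-L. Lions, {\em User's guide to
viscosity solutions of second order partial differential equations}, Bull.
Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{DK} H. Dong and N.V. Krylov, {\em On the rate of convergence of
finite-difference approximations for Bellman equations with constant
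coefficients}, St. Petersburg Math. J. 17 (2006), 295--313.

\bibitem{Ev} L.C. Evans, {\em Adjoint and compensated compactness methods for
Hamilton--Jacobi PDE}, Arch. Ration. Mech. Anal. 197 (2010), 1053--1088.

\bibitem{GK1} I. Gy\"ongy and N.V. Krylov, {\em First derivatives estimates for
finite-difference schemes}, arXiv:0802.1180.

\bibitem{GK2} I. Gy\"ongy and N.V. Krylov, {\em Higher order derivative
estimates for finite-difference schemes for linear elliptic and parabolic
equations}, Methods Appl. Anal. 16 (2009), 187--216.

\bibitem{In} D. Inoue, N. Hamamuki, Y. Ito, T. Kashiwabara, N. Saito, and
H. Yoshida, {\em Convergence analysis of an upwind finite-difference scheme for
Hamilton--Jacobi--Bellman equations}, arXiv:2301.06415.

\bibitem{Kr77} N.V. Krylov, {\em Controlled diffusion processes}, Springer,
New York, 1980.

\bibitem{Kr05} N.V. Krylov, {\em The rate of convergence of finite-difference
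approximations for Bellman equations with Lipschitz coefficients}, Appl. Math.
Optim. 52 (2005), 365--399.

\bibitem{Kr07} N.V. Krylov, {\em A priori estimates of smoothness of solutions
to difference Bellman equations with linear and quasi-linear operators}, Math.
Comp. 76 (2007), 669--698. Statements are numbered as in arXiv:math/0611112.

\bibitem{Kr13} N.V. Krylov, {\em Interior estimates for second-order differences
of solutions of finite-difference elliptic Bellman's equations}, Math. Comp. 82
(2013), 1463--1487.

\bibitem{Kr14} N.V. Krylov, {\em Rate of convergence of difference approximations
for uniformly nondegenerate elliptic Bellman's equations}, arXiv:1203.2905.

\bibitem{Ro} R.T. Rockafellar, {\em The elementary vectors of a subspace of
$R^N$}, in: Combinatorial Mathematics and its Applications, Univ. of North
Carolina Press, 1969, 104--127.

\end{thebibliography}
\end{document}
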